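# Biharmonic Distance and Isoperimetry: Tight Flow–Cut Theorems and Almost-Linear-Time Approximation of Sparse Cuts in Bounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Black, Lin, Wong and Nayyeri showed that sparse cuts contain edges of large biharmonic distance, and based clustering heuristics on this fact. We identify the cut objective that these distances measure and show how to optimize it. Consider the capacity of a cut divided by $(|S||V\setminus S|/n)^\theta$, so that $\theta=1$ is sparsest cut. For every fixed $0<\theta<1$ we prove a flow–cut theorem with constant gap. It implies that, under the best reweighting, the largest biharmonic load of an edge determines the optimum for $\theta=1/2$ within $O(\sqrt{\log n})$, and this is tight.

Our main result is a randomized $(1+\varepsilon)$-approximation in time $m^{1+o(1)}$, for fixed $\varepsilon$ and polynomially bounded integer capacities. For fixed $\theta<1$ it applies to every graph. It also applies to sparsest cut itself whenever sets of size $n/r$ have expansion at least $g(r)$ times the optimum, for a fixed nondecreasing $g$ with $\sum_i 1/g(2^i)<\infty$. Finally, we show that the worst-case $k$-harmonic energy of the edges determines the optimum for $\theta=1/2$ within a constant for each $k>2$, but not for $1<k\le2$.

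## 1 Introduction

Graph clustering is often posed as the search for a cut with few edges and two large sides. The usual formulation, sparsest cut, is hard to approximate, so in practice cuts are located with the help of spectral distances. One of these is the ***biharmonic distance*** of Lipman et al. (2010),
$$B_{st}=\|L^+(1_s-1_t)\|,$$
where $L^+$ is the pseudoinverse of the Laplacian. Black et al. (2024) argued that $B_e$ measures the global importance of an edge $e$. They proposed clustering algorithms based on it, and observed that the higher-order $k$-harmonic distances often work better still.

We ask which cuts these distances detect, and whether such cuts can be found. In a graph with edge capacities $c_e$, let $c(S)$ be the total capacity of the edges leaving $S$. For $0<\theta\le1$, the ***$\theta$-isoperimetric ratio*** and its minimum are
$$\Theta_\theta(S)=\frac{c(S)}{(|S||V\setminus S|/n)^{\theta}},\qquad \psi_\theta=\min_{\emptyset\ne S\subsetneq V}\Theta_\theta(S).$$
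The limit $\theta\to0$ is minimum cut and $\theta=1$ is sparsest cut. For $\theta=1-1/d$, the number $\psi_\theta$ is the constant in a $d$-dimensional isoperimetric inequality.

Black et al. proved that in an unweighted graph every cut $S$ has an edge with $B_e\ge1/\Theta_{1/2}(S)$. Their converse concerns a different objective, $\Theta_1$. Our results say that the exponent $1/2$ is the right one:

> *Biharmonic distance measures two-dimensional isoperimetry, and isoperimetric problems of bounded dimension can be solved almost exactly in almost-linear time.*

### 1.1 Contributions

| | Sparsest cut ($\theta=1$) | Fixed $0<\theta<1$ |
|---|---|---|
| Worst-case flow–cut gap | $\Theta(\log n)$ (Leighton & Rao, 1999) | $\Theta(1)$ (Theorem 3.1) |
| Worst-case gap for biharmonic load | – | $\Theta(\sqrt{\log n})$ at $\theta=\frac12$ (Theorem 4.1) |
| $1+\varepsilon$ in time $m^{1+o(1)}$ | Under a summable expansion profile (Corollary 5.3) | On every graph (Corollary 5.2) |

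*Table 1: Sparsest cut compared with smaller exponents. The last row is randomized, and assumes fixed $\varepsilon$ and polynomially bounded integer capacities.*

**Flows and Biharmonic Distance.** For fixed $\theta<1$, a single family of flows certifies $\psi_\theta$ up to a constant. We deduce a converse, after reweighting, to the cut bound of Black et al. It loses $O(\sqrt{\log n})$, and the square grid shows that this loss is necessary.

**Clustering and Sparse Cuts.** Our main result, Theorem 5.1, is an algorithm that competes within $1+\varepsilon$ with any cut $S$, provided that sets $r$ times smaller than $S$ expand $g(r)$ times more and $\sum_i1/g(2^i)<\infty$. For fixed $g$ and $\varepsilon$ it uses polylogarithmically many maximum flows. The hypothesis holds automatically for the optimal cut when $\theta<1$. For sparsest cut it covers graphs of bounded isoperimetric dimension, and also profiles growing as slowly as $\log^{1.01}r$.

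**Higher-Order Harmonic Distances.** Black et al. asked whether $k$-harmonic distances have a theory like that of the biharmonic distance. We determine how closely their worst-case edge energy tracks $\psi_{1/2}$ for every $k>1$, and find a threshold at $k=2$ (Theorem 6.2).

### 1.2 Related Work

**Sparsest Cut.** Arora et al. (2009) approximate sparsest cut within $O(\sqrt{\log n})$. Every constant factor is hard under the Small-Set Expansion Hypothesis (Raghavendra et al., 2012), and a recent preprint states that this is NP-hard (OpenAI, 2026).

The closest published algorithm to ours is that of Arora, Ge and Sinop (2013). It achieves $1+\varepsilon$ in time $2^{O(r)}\operatorname{poly}(n)$ if sets of size at most $2n/r$ have sparsity $\varepsilon^{-O(1)}\sqrt{\log n\log r}$ times the optimum. In dimension $d$ this requires $r$ of order $(\log n\log\log n)^{d/2}$, so the time bound is superpolynomial for $d\ge2$. They treat bounded genus separately. Their hypothesis involves one scale and a gap that grows with $n$. Ours involves all small scales and a function independent of $n$. Neither implies the other.

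**Flow Algorithms.** We use the multiflow theorem of Lovász (1976) and Cherkassky (1977). Our implementation adapts the recursion of Ibaraki et al. (1998) and the two-commodity argument of Hu (1963). Pairing vertices by flows resembles the cut-matching game (Khandekar et al., 2009). We also borrow the square-root potential of evolving sets (Morris & Peres, 2005), random contraction (Karger, 1993), and flow-based cut improvement (Andersen & Lang, 2008).

**Isoperimetry and Resistance.** The tree distributions of Räcke (2008) give Theorem 3.1 with an extra factor $O(\log n)$. For fixed weights, isoperimetry is known to bound resistances (Benjamini & Kozma, 2005) and higher eigenvalues (Chung et al., 2000). We need bounds that hold for all weights at once. Our covering lemma follows an argument of Michael and Simon (1973), and its use for eigenvectors is an $\ell_1$ analogue of the Lieb–Thirring inequality (see Frank et al., 2010).

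### 1.3 Overview of the Paper

Section 2 fixes notation. Section 3 gives the flow–cut theorem, and Section 4 applies it to biharmonic distance. Section 5 presents the algorithm and is independent of the preceding two sections. Section 6 treats $k$-harmonic distance. Proofs are in the appendices.

## 2 Background

Let $G=(V,E,c)$ be a connected undirected graph with $n\ge2$ vertices, $m$ edges and positive capacities. Put $h(x)=x(n-x)/n$, so that $\Theta_\theta(S)=c(S)/h(|S|)^\theta$. The vector $1_S-\frac{|S|}n\mathbf 1$ has squared norm $h(|S|)$.

We distinguish the capacities from the ***weights*** $w_e>0$, which we may choose. For $e=\{u,v\}$ with a fixed orientation, let $b_e=1_u-1_v$. The ***Laplacian*** $L=\sum_ew_eb_eb_e^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $B_e=\|L^+b_e\|$. The biharmonic Foster theorem (Black et al., 2024) and the gradient formula of Ghosh et al. (2008) read
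$$\sum_ew_eB_e^2=\operatorname{tr}L^+,\qquad \frac{\partial\operatorname{tr}L^+}{\partial w_e}=-B_e^2. \tag{1}$$

**Routings.** A ***routing*** is a family of flows $(F_a)_{a\in V}$ in which $F_a$ sends one unit from $a$ to the uniform distribution on $V$. The ***electrical routing*** is $F_a(e)=w_eb_e^TL^+1_a$, and it satisfies $\sum_aF_a(e)^2=w_e^2B_e^2$. Since electrical flows minimize energy, every routing satisfies
$$\operatorname{tr}L^+\le\sum_e\frac1{w_e}\sum_aF_a(e)^2, \tag{2}$$
with equality for the electrical routing.

**Grids.** In the $d$-dimensional grid $[N]^d$ with unit capacities, $c(A)\ge|A|^{1-1/d}$ for $|A|\le n/2$ (Bollobás & Leader, 1991). The unit-weight square grid has eigenvalues $4\sin^2\frac{\pi a}{2N}+4\sin^2\frac{\pi b}{2N}$ for $0\le a,b<N$. Counting the pairs with $a,b\le\sqrt i$ shows that on the square grid
$$\psi_{1/2}\ge1,\qquad \lambda_{i+1}\le2\pi^2i/n\quad(1\le i<n). \tag{3}$$

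**Maximum Flow.** With polynomially bounded integer capacities, a maximum flow can be computed in time $m^{1+o(1)}$ (Chen et al., 2022), even deterministically (van den Brand et al., 2023).

## 3 Isoperimetry and Flows

If every small set $A$ has boundary about $|A|^\theta$, then sending one unit out of each of its vertices causes congestion about $|A|^{1-\theta}$. We therefore define the ***$\theta$-congestion*** of a routing as
$$K_\theta(F)=\max_{e\in E}\ \max_{\emptyset\ne A\subseteq V}\ \frac{\sum_{a\in A}|F_a(e)|}{c_e\,|A|^{1-\theta}}.$$
For $\theta=1$ this is the congestion of a uniform multicommodity flow, whose optimum can exceed $1/\psi_1$ by a factor $\Omega(\log n)$. For smaller exponents the logarithm disappears.

**Theorem 3.1.** *For each $0<\theta<1$ there is a constant $C_\theta$ such that every graph satisfies*
$$\frac1{2\psi_\theta}\le\min_FK_\theta(F)\le\frac{C_\theta}{\psi_\theta}.$$

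For the optimal routing, the $i$th largest of the numbers $|F_a(e)|$ is at most $C_\theta i^{-\theta}c_e/\psi_\theta$. Summing over $i$ gives the following.

**Corollary 3.2.** *Let $1<p<\infty$. Some routing satisfies, for every edge $e$,*
$$\Big(\sum_a|F_a(e)|^p\Big)^{1/p}\le C_{1/p}\,(1+\ln n)^{1/p}\,\frac{c_e}{\psi_{1/p}}.$$

Theorem 3.1 is proved in Appendix A.

## 4 Biharmonic Distance and Cuts

Yi et al. (2018) proposed $nw_e^2B_e^2$ as an edge centrality. Black et al. showed that it equals the sum of the squared currents through $e$ over all pairs of terminals. We call $w_eB_e/c_e$ the ***biharmonic load*** of $e$, and write $\beta(w)$ for the largest load of an edge.

**Theorem 4.1.** *There is an absolute constant $C$ such that every graph satisfies*
$$\frac1{\psi_{1/2}}\le\inf_w\beta(w)\le\frac{C\sqrt{\ln n}}{\psi_{1/2}}.$$
*On the square grid, $\inf_w\beta(w)\ge\sqrt{\ln n}/(2\pi\psi_{1/2})$.*

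The proof, in Appendix B, chooses the weights by maximizing total resistance under a budget on the edge resistances. The gradient of this objective is the vector of squared loads. Thus the optimization is a fractional form of the biharmonic Girvan–Newman rule, which weakens central edges instead of deleting them.

**Reweighting Is Necessary.** Take two cliques on $q^3$ vertices, where $q\ge2$, and mark one vertex in each. Join the marked vertices by an edge $e$ and by $q$ disjoint paths of length $q$, all with unit capacities. With unit weights, half of any current between the cliques uses $e$, so $B_e=\Omega(q^{3/2})$.

A cut that splits a clique or separates the cliques has capacity at least $q$. Any other cut has one side inside the interiors of some $j$ paths, with size at most $jq$ and capacity at least $2j$. Hence $\psi_{1/2}=\Omega(q^{-1/2})$, and unit weights are off by a factor $\Omega(n^{1/3})$.

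## 5 Application: Clustering in Almost-Linear Time

In this section capacities are integers bounded by a fixed polynomial in $n$. Call a nondecreasing function $g:[1,\infty)\to(0,\infty)$ ***summable*** if
$$\Lambda(r)=\sum_{i\ge0}\frac1{g(2^ir)}$$
is finite. In that case $\Lambda(r)\to0$ as $r\to\infty$. We assume that $g$ and real powers can be evaluated at unit cost.

A nonempty set $S$ with $|S|\le n/2$ is ***$g$-dominant*** if
$$\frac{c(A)}{|A|}\ge g\Big(\frac{|S|}{|A|}\Big)\frac{c(S)}{|S|}\qquad\text{for all }A\subseteq V\text{ with }1\le|A|\le|S|.$$

**Theorem 5.1.** *Let $g$ be summable and let $\varepsilon,\theta\in(0,1]$. A randomized algorithm runs in time $C(g,\varepsilon)\,m^{1+o(1)}$ and, with probability at least $1-1/n$, returns a cut $T$ such that*
$$\Theta_\theta(T)\le(1+\varepsilon)\,\Theta_\theta(S)\qquad\text{for every $g$-dominant set }S.$$
*One may take $C(g,\varepsilon)=\exp(O(r\varepsilon^{-2}\log(2/\varepsilon)))$ for any $r\ge1$ with $\Lambda(r)\le\varepsilon^2/10^6$.*

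For $g(r)=r^{1/d}/\alpha$ with $d,\alpha\ge1$, we have $\Lambda(r)\le2\alpha d\,r^{-1/d}$. The leading constant is then $\exp((2\alpha d/\varepsilon)^{O(d)})$.

**Corollary 5.2.** *Fix $0<\theta<1$ and $\varepsilon>0$. On every graph with polynomially bounded integer capacities, a cut with $\Theta_\theta(T)\le(1+\varepsilon)\psi_\theta$ can be found with high probability in time $m^{1+o(1)}$.*

**Corollary 5.3.** *Fix a summable $g$ and $\varepsilon>0$. Suppose that $G$ has polynomially bounded integer capacities and*
$$\frac{c(A)}{|A|}\ge g\Big(\frac n{|A|}\Big)\psi_1\qquad\text{whenever }1\le|A|\le n/2. \tag{4}$$
*Then a $(1+\varepsilon)$-approximate sparsest cut can be found with high probability in time $m^{1+o(1)}$.*

When (4) holds with $g(r)=r^{1/d}/\alpha$, we say that $G$ has ***isoperimetric dimension $d$ with constant $\alpha$***. For example, a $d$-dimensional grid with arbitrary capacities in $[1,\alpha_0]$ qualifies with $\alpha=O(\alpha_0)$.

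Unless P = NP, the dependence on $1/\varepsilon$ cannot be made polynomial in either corollary.

**Proposition 5.4.** *Fix a rational $0<\theta<1$. With polynomially bounded integer capacities, it is NP-hard to minimize $\Theta_\theta$ within a factor $1+1/\operatorname{poly}(n)$. The same holds for $\Theta_1$ on graphs of isoperimetric dimension $1/(1-\theta)$ with constant $4$.*

### 5.1 Pairing Vertices by Flows

The algorithm maintains a partition of $V$ into ***groups***. For $\kappa>0$, the ***isolation cost*** of a group $P$ is
$$\operatorname{iso}_\kappa(P)=\min_{T\subseteq V}\big(c(T)+\kappa|T\triangle P|\big).$$
The next lemma is a sampling version of the Lovász–Cherkassky theorem.

**Lemma 5.5.** *Given a partition and $\kappa>0$, there is a symmetric function $x:V\times V\to[0,\infty)$ such that*

1. *$x(a,b)=0$ if $a$ and $b$ share a group, and $\sum_bx(a,b)\le\kappa$ for all $a$;*
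2. *$\sum_{a\in S,\,b\notin S}x(a,b)\le c(S)$ for all $S\subseteq V$;*
3. *$\sum_{a\in P}\sum_bx(a,b)=\operatorname{iso}_\kappa(P)$ for every group $P$.*

*Suppose $\kappa$ is a power of two between $n^{-O(1)}$ and $n^{O(1)}$. In time $m^{1+o(1)}$ we can find disjoint sets $T_P$ attaining the isolation costs. In the same time we can let every vertex $a$ independently draw a **partner**, which is $b$ with probability $x(a,b)/\kappa$ and is absent with the remaining probability.*

### 5.2 The Algorithm

Let $M$ be the least power of two with $M\ge48/\varepsilon$, and take $r$ as in Theorem 5.1. Set
$$\eta=\frac{\varepsilon}{8M},\qquad t=\Big\lceil\frac{512r}\eta\Big\rceil.$$
Since $M<96/\varepsilon$, we have $\Lambda(r)\le\eta/1120$. The algorithm takes two powers of two, $\sigma\ge1$ and $\phi$, as guesses. They are ***correct*** for $S$ if
$$\sigma\le|S|<2\sigma,\qquad \phi\le c(S)/|S|<2\phi.$$

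> **Algorithm 1** Vote-and-Merge (Graph $G$, guesses $\sigma,\phi$)
>
> 1. Label each vertex by itself. The groups are the nonempty label classes.
> 2. *Voting.* For $j=0,1,\dots$, as long as $y_j:=1.01^j\le\sigma/(2r)$:
>    - Draw partners, with $\kappa$ the largest power of two not exceeding $\phi\,g(\sigma/(2y_j))$.
>    - Give each group an independent fair sign.
>    - Simultaneously, every vertex of a negative group whose partner is in a positive group takes its partner's label.
> 3. *Merging.* Repeat $t$ times:
>    - Draw partners with $\kappa=M\phi$. Record every set $T_P$ other than $\emptyset$ and $V$.
>    - Each vertex independently keeps its partner with probability $1/\sigma$.
>    - Merge groups that are joined by a kept pair.

The graph itself is never contracted. As a result, the errors made in different voting rounds add up instead of multiplying, and summability bounds their total. The two phases have the following guarantees.

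**Lemma 5.6.** *Let $S$ be $g$-dominant and let the guesses be correct. With probability at least $1/2$, after voting there is a union $U$ of at most $t$ groups with $|U\triangle S|\le\eta|S|$.*

**Lemma 5.7.** *Let $1\le|S|\le n/2$ and let the guesses be correct. Suppose a merging round starts with a union of groups $U$ such that $|U\triangle S|\le\eta|S|$. Either the round records a set with $\Theta_\theta(T)\le(1+\varepsilon)\Theta_\theta(S)$, or, with probability at least $\varepsilon^2/1000$, it ends with $U$ a union of strictly fewer groups.*

Proofs for this section are in Appendix C.

## 6 *k*-Harmonic Distance

The ***$k$-harmonic distance*** across an edge is $H^{(k)}_e=(b_e^T(L^+)^kb_e)^{1/2}$. Define the ***budget*** and the ***$k$-harmonic energy*** of a weighting by
$$\mathcal R(w)=\sum_e\frac{c_e^2}{w_e},\qquad \mathcal E_k(w)=\sum_ew_e\big(H^{(k)}_e\big)^2=\sum_{i=2}^n\lambda_i^{-(k-1)}.$$
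Two-dimensional isoperimetry forces the spectrum of every weighting to grow at least linearly.

**Theorem 6.1.** *There is an absolute constant $C$ such that $\lambda_{i+1}\ge i\,\psi_{1/2}^2/(C\,\mathcal R(w))$ for all graphs, all weights and all $1\le i<n$.*

For $k>1$ let $\mathcal M_k=\sup\{\mathcal E_k(w)^{1/(k-1)}:\mathcal R(w)\le1\}$.

**Theorem 6.2.** *For every graph and every $k>1$,*
$$1\le\psi_{1/2}^2\,\mathcal M_k\le C\Big(\sum_{i=1}^{n-1}i^{-(k-1)}\Big)^{1/(k-1)}.$$
*The square grid attains the upper bound up to an absolute constant.*

For fixed $k$, the worst gap is therefore polynomial in $n$ when $1<k<2$, logarithmic when $k=2$, and constant when $k>2$. This is consistent with the advantage of $k>2$ seen by Black et al., although it is not a guarantee for their heuristics. Proofs are in Appendix D.

## 7 Conclusion

The cut bound for biharmonic distance singles out the objective $\Theta_{1/2}$. Like every $\Theta_\theta$ with fixed $\theta<1$, it has a constant flow–cut gap and, for polynomially bounded integer capacities, an almost-linear-time approximation scheme. Sparsest cut has such a scheme under condition (4).

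Our algorithm uses maximum flows and has very large constants. It remains open whether Laplacian solves alone can achieve the same guarantee, and whether a practical variant exists. We also do not know the complexity of sparsest cut when $g(r)$ is of order $\log r$, where summability just fails.

## A Proofs from Section 3

Let $\operatorname{dist}$ be a pseudometric on $V$. Write $N(v,\rho)=\{u:\operatorname{dist}(u,v)<\rho\}$ for its open balls, and put $\operatorname{Vol}=\sum_{e=\{u,v\}}c_e\operatorname{dist}(u,v)$.

**Lemma A.1.** *Let $0<\theta<1$ and $D=4^{1/(1-\theta)}$. Suppose each vertex $v$ of a set $X\subseteq V$ has a radius $R_v>0$ and a mass $\omega_v>0$ such that*

1. *$|N(v,R_v)|\le4n/5$;*
2. *$\omega_v|N(v,R_v)|^{1-\theta}\le R_v$;*
3. *$\omega_u\le4\omega_v$ for all $u\in X\cap N(v,R_v)$.*

*Then $\sum_{v\in X}\omega_v\le160D\operatorname{Vol}/\psi_\theta$.*

*Proof.* Let $\rho_v$ be the first term $\rho$ of $R_v,R_v/4,R_v/16,\dots$ with $|N(v,\rho/4)|\ge|N(v,\rho)|/D$. It exists because balls are nonempty. Each earlier step divides the radius by $4$ and $|N|^{1-\theta}$ by more than $4$. So condition 2 still holds with $\rho_v$ in place of $R_v$.

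Repeatedly choose an uncovered $v_i\in X$ with largest $\rho_i=\rho_{v_i}$, and cover the ball $N_i=N(v_i,\rho_i)$. By condition 3,
$$\sum_{v\in X}\omega_v\le4\sum_i\omega_{v_i}|N_i|.$$
The balls $N(v_i,\rho_i/2)$ are disjoint. Hence the functions $f_i(u)=\max\{0,\rho_i/2-\operatorname{dist}(u,v_i)\}$ satisfy
$$\sum_i|f_i(u)-f_i(v)|\le2\operatorname{dist}(u,v).$$
Since $h(x)\ge x/5$ for $x\le4n/5$, the coarea formula gives
$$\sum_ec_e|b_e^Tf_i|=\int_0^{\rho_i/2}c(N(v_i,\tau))\,d\tau\ge\frac{\rho_i}4\,\psi_\theta\Big(\frac{|N_i|}{5D}\Big)^\theta\ge\frac{\psi_\theta\,\omega_{v_i}|N_i|}{20D}.$$
The left sides sum to at most $2\operatorname{Vol}$, which proves the lemma. ∎

A ***block matrix of order $\ell$*** is the matrix that averages over the blocks of a partition of $V$ whose blocks all have size at least $\ell$. It is doubly stochastic, with entries at most $1/\ell$.

**Lemma A.2.** *Let $0<\theta<1$ and $2\le\ell\le\lfloor n/2\rfloor+1$. There are a convex combination $Q$ of block matrices of order $\ell$, and unit flows $\Gamma_b$ from each $b$ to the distribution $Q(b,\cdot)$, such that*
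$$\sum_b|\Gamma_b(e)|\le640D\,\ell^{1-\theta}c_e/\psi_\theta\qquad\text{for all }e.$$

*Proof.* Consider all ways of choosing a block matrix $Q$ of order $\ell$ and sending each amount $Q(a,b)$ along a path from $a$ to $b$. We want a mixture of these choices with small load on every edge. By the minimax theorem, it suffices to show the following. For any nonnegative edge lengths, with shortest-path pseudometric $\operatorname{dist}$, some block matrix satisfies
$$\sum_{a,b}Q(a,b)\operatorname{dist}(a,b)\le640D\,\ell^{1-\theta}\operatorname{Vol}/\psi_\theta.$$

Let $R_v$ be the least radius of a closed ball about $v$ containing at least $\ell$ vertices. This is a $1$-Lipschitz function of $v$, and $|N(v,R_v)|\le\ell-1\le n/2$. Lemma A.1 applies to $X=\{v:R_v>0\}$ with $\omega_v=R_v\ell^{\theta-1}$, and gives
$$\sum_vR_v\le160D\,\ell^{1-\theta}\operatorname{Vol}/\psi_\theta.$$

We now use the filtering step of Charikar et al. (2002). Scan the vertices by increasing $R_v$, and make $v$ a center unless an earlier center lies within distance $2R_v$. Assign every vertex to a nearest center.

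Distinct centers $u,v$ are more than $2\max\{R_u,R_v\}$ apart. So the block of a center $v$ contains its closed ball of radius $R_v$, and has size at least $\ell$. Every vertex $a$ is within $2R_a$ of its center. The resulting matrix therefore satisfies $\sum_{a,b}Q(a,b)\operatorname{dist}(a,b)\le4\sum_aR_a$. ∎

*Proof of Theorem 3.1.* For the lower bound, let $S$ attain $\psi_\theta$, with $s=|S|\le n/2$. Each $a\in S$ sends $1-s/n$ units across the cut. Thus
$$h(s)\le K_\theta(F)\,s^{1-\theta}c(S)\le2K_\theta(F)\,h(s)^{1-\theta}c(S).$$

For the upper bound, let $\ell_j=\min\{2^j,\lfloor n/2\rfloor+1\}$, and let $J$ be the first index with $\ell_J>n/2$. For $1\le j\le J$, take $Q_j$ and $\Gamma^j_b$ from Lemma A.2 with $\ell=\ell_j$.

Set $\pi_0=I$ and $\pi_j=Q_1\cdots Q_j$. The matrix $\pi_j$ is doubly stochastic with entries at most $1/\ell_j$. A partition with blocks larger than $n/2$ has one block, so all entries of $\pi_J$ equal $1/n$. Hence
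$$F_a=\sum_{j=1}^J\sum_b\pi_{j-1}(a,b)\,\Gamma_b^j$$
is a routing. For $A\subseteq V$ we have $\sum_{a\in A}\pi_{j-1}(a,b)\le\min\{1,2^{1-j}|A|\}$, so
$$\sum_{a\in A}|F_a(e)|\le\frac{640D\,c_e}{\psi_\theta}\sum_{j\ge1}2^{j(1-\theta)}\min\{1,2^{1-j}|A|\}.$$
Since $0<\theta<1$, the terms decay geometrically on both sides of $2^j=|A|$. The sum is $O_\theta(|A|^{1-\theta})$. ∎

## B Proofs from Section 4

*Proof of Theorem 4.1.* For any weights and any cut $S$,
$$1_S-\tfrac{|S|}n\mathbf 1=L^+L1_S=\sum_{e\in E(S,V\setminus S)}\pm\,w_eL^+b_e.$$
Taking norms gives $\sqrt{h(|S|)}\le\beta(w)\,c(S)$, which is the lower bound.

For the upper bound, put $z_e=c_e^2/w_e$ and regard $\tau(z)=\operatorname{tr}L^+$ as a function of $z$. By (1),
$$\frac{\partial\tau}{\partial z_e}=\Big(\frac{w_eB_e}{c_e}\Big)^2,\qquad\langle\nabla\tau(z),z\rangle=\tau(z).$$
Let $z$ maximize $\tau$ over the compact convex set where $\sum_ez_e=1$ and every $z_e\ge1/(2m)$. For each edge $e$, this set contains $z'=\frac1{2m}\mathbf 1+\frac121_e$. First-order optimality gives
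$$\frac12\Big(\frac{w_eB_e}{c_e}\Big)^2\le\langle\nabla\tau(z),z'\rangle\le\langle\nabla\tau(z),z\rangle=\tau(z).$$
Inserting the routing of Corollary 3.2 with $p=2$ into (2) gives $\tau(z)\le C_{1/2}^2(1+\ln n)/\psi_{1/2}^2$, as required.

On the grid, take the electrical routing of any weights $w$, and insert it into (2) for the unit-weight Laplacian $L_0$. By (3),
$$\frac{n\ln n}{2\pi^2}\le\operatorname{tr}L_0^+\le\sum_ew_e^2B_e^2\le2n\,\beta(w)^2.$$
Together with $\psi_{1/2}\ge1$, this proves the last claim. ∎

## C Proofs from Section 5

### C.1 Proof of Lemma 5.5

If there is one group, take $x=0$ and $T_V=V$. Otherwise, add a terminal $z_P$ for each group $P$, joined to each member of $P$ by an edge of capacity $\kappa$. Let $Z$ be the set of terminals. In this network, $\operatorname{iso}_\kappa(P)$ is the minimum capacity of a cut separating $z_P$ from the other terminals.

**Nested cuts.** Arrange $Z$ as the leaves of a balanced binary tree, and identify each node with its set of leaves. For each node $A$ other than the root, we choose a set $X_A$ of minimum cut capacity subject to $X_A\cap Z=A$. For the two children of the root we choose complementary sets.

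Suppose $A$ has children $A_1,A_2$. The inequality
$$c(X\cap Y)+c(X\cup Y)\le c(X)+c(Y)$$
shows that minimizers for $A_1$ and $A_2$ exist inside $X_A$. So they can be computed with the complement of $X_A$ contracted. The inequality
$$c(X\setminus Y)+c(Y\setminus X)\le c(X)+c(Y)$$
shows that both remain minimizers when their intersection is removed. Thus the sets at each depth can be taken disjoint. We let $T_P=X_{\{z_P\}}\cap V$.

**Regions.** The *region* of a non-root node $A$ is obtained by contracting the complement of $X_A$, and also $X_{A_1}$ and $X_{A_2}$ if $A$ has children. We keep parallel edges and discard loops.

Declare the two children of the root adjacent. The regions then form a tree of diameter $O(\log n)$. Each link of this tree corresponds to one of the chosen cuts, and that cut is the star of a contracted vertex in both adjacent regions. Every vertex of the network is uncontracted in exactly one region.

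In each region we find weighted paths that respect the capacities, with the following property. Every edge $e$ at a contracted vertex is the end edge, at that vertex, of paths of total weight exactly $c_e$.

In the region of a leaf, decompose a maximum flow from $z_P$ to the contracted vertex into simple paths. Its value is $\operatorname{iso}_\kappa(P)$, so it saturates the star of that vertex.

Any other region has three contracted vertices $u_1,u_2,u_3$. Let $d_i$ be the capacity of the star of $u_i$. By the minimality of the sets $X_A$, each star is a minimum cut separating $u_i$ from the other two. In particular the numbers $a_{ij}=(d_i+d_j-d_l)/2$, where $\{i,j,l\}=\{1,2,3\}$, are nonnegative. Consider the supply vectors on $(u_1,u_2,u_3)$ given by
$$p=(d_1,-a_{12},-a_{13}),\qquad p'=(0,a_{23},-a_{23}).$$
The $i$th entry of $p\pm p'$ has absolute value at most $d_i$. By max-flow min-cut, these two vectors are realized by feasible flows $f_\pm$.

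The flows $f=(f_++f_-)/2$ and $f'=(f_+-f_-)/2$ realize $p$ and $p'$, and satisfy $|f(e)|+|f'(e)|\le c_e$. Decompose both into simple paths, discarding cycles. The paths ending at $u_i$ have total weight $d_i$. They therefore saturate its star, and no path passes through $u_i$.

**Gluing.** Follow a leaf-to-leaf path in the tree of regions. In its regions choose paths $\gamma_0,\dots,\gamma_q$, such that $\gamma_{i-1}$ and $\gamma_i$ end in the same edge $e_i$ of the cut between their regions. Identifying these shared edges produces a path of the network between distinct terminals, with no terminal in its interior. Give it weight
$$\prod_{i=0}^q\operatorname{weight}(\gamma_i)\Big/\prod_{i=1}^qc_{e_i}.$$

The possible continuations across $e_i$ have total weight $c_{e_i}$. So the glued paths containing a given region path have total weight equal to the weight of that path. The load on an edge is consequently its load in the region where one of its endpoints is uncontracted, and it respects the capacity. The glued paths ending at $z_P$ have total weight $\operatorname{iso}_\kappa(P)$.

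Let $x(a,b)$ be the total weight of the glued paths whose end edges are the terminal edges of $a$ and $b$. Properties 1 and 3 follow at once. Property 2 holds because the remainder of such a path joins $a$ to $b$ inside $G$.

**Running time.** At each of the $O(\log n)$ depths, all flow problems together have size $O(m)$. Their capacities are polynomially bounded integers after scaling.

For each region path we store only its weight and its two end edges. Split each endpoint into one copy per incident edge. Then dynamic trees compute these data in $O(m\log n)$ time per depth, with $O(m)$ paths (Sleator & Tarjan, 1983).

To draw a partner for $a$, choose a leaf-region path starting with the terminal edge of $a$, with probability equal to its weight divided by $\kappa$. Then repeatedly choose a continuation in proportion to its weight. With prefix sums, this takes $O(\log^2n)$ time per vertex. ∎

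### C.2 Proof of Lemma 5.6

Write $s=|S|$. Let $\operatorname{lab}(a)\in V$ be the label of $a$, and let $P_v=\{a:\operatorname{lab}(a)=v\}$. We first consider round $j$, conditioned on the past, and use primes for values after the round. Since $x$ vanishes within groups, $a$ takes its label from $b$ with probability $x(a,b)/(4\kappa)$. By the symmetry of $x$,
$$\mathbb E|P_v'|=|P_v|. \tag{5}$$

**Few labels cross the cut.** Let $\delta(a,b)=|1_S(a)-1_S(b)|$ and $\operatorname{err}=\sum_a\delta(a,\operatorname{lab}(a))$. By the triangle inequality,
$$
\begin{aligned}
\mathbb E\operatorname{err}'-\operatorname{err}&=\sum_{a,b}\frac{x(a,b)}{4\kappa}\big[\delta(a,\operatorname{lab}(b))-\delta(a,\operatorname{lab}(a))\big]\\
&\le\sum_{a,b}\frac{x(a,b)}{4\kappa}\big[\delta(a,b)+\delta(b,\operatorname{lab}(b))-\delta(a,\operatorname{lab}(a))\big].
\end{aligned}
$$
The last two terms cancel by symmetry. By property 2 and the choice of $\kappa$, what remains is at most
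$$\frac{c(S)}{2\kappa}\le\frac{2s}{g(\sigma/(2y_j))}.$$
The arguments $\sigma/(2y_j)$ are at least $r$ and form a geometric progression. Since $1.01^{70}>2$ and initially $\operatorname{err}=0$, the final error satisfies
$$\mathbb E\operatorname{err}\le140\,s\,\Lambda(r)\le\eta s/8. \tag{6}$$

**Small groups disappear.** By dominance, every set $T$ with $|T|\le2y_j$ has $c(T)\ge\kappa|T|$. Let $P$ be a group with $|P|\le y_j$.

- If $|T|\le2y_j$, then $c(T)+\kappa|T\triangle P|\ge\kappa|T|+\kappa|P\setminus T|\ge\kappa|P|$.
- If $|T|>2y_j$, then $|T\triangle P|\ge|P|$.

Hence $\operatorname{iso}_\kappa(P)\ge\kappa|P|$. By properties 1 and 3, every vertex of $P$ draws a partner.

Put $Y=|P'|/|P|$, so that $\mathbb EY=1$. Given that $P$ is negative, $Y\le1$ and $Y$ has mean $1/2$. Using $1-\sqrt Y\ge(1-Y)/2$ on this event, we get $\mathbb E(1-\sqrt Y)^2\ge\frac12\cdot\frac1{16}$. Therefore
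$$\mathbb E\sqrt Y=1-\tfrac12\mathbb E(1-\sqrt Y)^2\le\tfrac{63}{64}.$$
For a larger group, (5) gives $\mathbb E\sqrt{|P'|}\le\sqrt{|P|}$, and also $\sqrt{|P|}\le|P|/\sqrt{y_j}$.

Let $\Psi_j=\sum_{v\in S}\sqrt{|P_v|}$ at the start of round $j$. By (5), the expectation of $\sum_{v\in S}|P_v|$ is always $s$. Combining the two kinds of groups and taking full expectations,
$$\mathbb E\Psi_{j+1}\le\frac{63}{64}\,\mathbb E\Psi_j+\frac s{64\sqrt{y_j}}.$$
We have $\Psi_0=s$ and $127/64<2/\sqrt{1.01}$, so induction gives $\mathbb E\Psi_j\le2s/\sqrt{y_j}$. Voting stops when $y_j>\sigma/(2r)>s/(4r)$. The final value $\Psi$ therefore satisfies
$$\mathbb E\Psi\le4\sqrt{rs}. \tag{7}$$

**Conclusion.** By (6), (7) and Markov's inequality, with probability at least $1/2$ both $\operatorname{err}\le\eta s/2$ and $\Psi\le16\sqrt{rs}$.

The union of all groups with labels in $S$ differs from $S$ in exactly $\operatorname{err}$ vertices. Let $U$ be the union of the $t$ largest of these groups, or of all of them if there are fewer. Each omitted group has $\sqrt{|P|}\le\Psi/t$. So the omitted groups have total size at most $\Psi^2/t\le\eta s/2$. ∎

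### C.3 Proof of Lemma 5.7

Write $s=|S|$, and suppose that no recorded set has ratio at most $(1+\varepsilon)\Theta_\theta(S)$. We claim that every group $P\subseteq U$ satisfies
$$\operatorname{iso}_\kappa(P)\ge\Big(1+\frac\varepsilon2\Big)\frac{|P|}s\,c(S). \tag{8}$$

Assume otherwise, and put $T=T_P$ and $\xi=3/M\le\varepsilon/16$. Then $M\phi|T\triangle P|<3\phi|P|$, so $|T\triangle P|\le\xi|P|$. Since $|P|\le(1+\eta)s$ and $\eta\le\xi$,
$$(1-\xi)|P|\le|T|\le(1+3\xi)s<n.$$
In particular $T$ is recorded.

The function $h^\theta$ is concave on $[0,n]$ and vanishes at $0$, so $h(y)^\theta/y$ is nonincreasing. Also $h((1+3\xi)s)\ge(1-9\xi^2)h(s)$, because $s\le n/2$. It follows that
$$h(|T|)^\theta\ge|T|\,\frac{(1-9\xi^2)h(s)^\theta}{(1+3\xi)s}\ge(1-4\xi)\frac{|P|}s\,h(s)^\theta.$$
As $c(T)\le\operatorname{iso}_\kappa(P)$, we obtain
$$\Theta_\theta(T)\le\frac{1+\varepsilon/2}{1-4\xi}\,\Theta_\theta(S)\le(1+\varepsilon)\,\Theta_\theta(S).$$
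This contradiction proves (8).

A pair separated by $U$ is either separated by $S$ or meets $U\triangle S$. By properties 1 and 2,
$$\sum_{a\in U,\,b\notin U}x(a,b)\le c(S)+\kappa\eta s\le\Big(1+\frac\varepsilon8\Big)c(S). \tag{9}$$
Sum (8) over the groups in $U$, apply property 3, and subtract (9). This gives, as a sum over ordered pairs,
$$\sum_{a,b\in U}x(a,b)\ge\Big[\Big(1+\frac\varepsilon2\Big)(1-\eta)-1-\frac\varepsilon8\Big]c(S)\ge\frac\varepsilon4\,c(S). \tag{10}$$

The ordered pair $(a,b)$ is kept with probability $x(a,b)/(M\phi\sigma)$, and $\phi\sigma\le c(S)<4\phi\sigma$. By (9), the expected number of kept pairs separated by $U$ is at most $9/M<1/2$. So with probability at least $1/2$ there is no such pair.

Condition on this event. The choices of different vertices remain independent, and the probability of keeping any given pair inside $U$ does not decrease. By (10), these probabilities sum to at least $\varepsilon/(4M)\ge\varepsilon^2/384$. Thus, with probability at least
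$$\tfrac12\big(1-e^{-\varepsilon^2/384}\big)\ge\varepsilon^2/1000,$$
some kept pair lies inside $U$ and none is separated by $U$. A kept pair always joins distinct groups, so the lemma follows. ∎

### C.4 Proofs of Theorem 5.1 and its Corollaries

*Proof of Theorem 5.1.* Let $S$ minimize $\Theta_\theta$ among the $g$-dominant sets. If there are none, there is nothing to prove.

Suppose the guesses are correct for $S$. The set $U$ of Lemma 5.6 is nonempty, so its number of groups can fall at most $t-1$ times. By Lemma 5.7, one run records a cut of ratio at most $(1+\varepsilon)\Theta_\theta(S)$ with probability at least $\frac12(\varepsilon^2/1000)^t$.

There are $O(\log^2n)$ possible pairs of guesses. For each pair, run Algorithm 1 independently $\lceil2(1000/\varepsilon^2)^t\ln n\rceil$ times. Return the best recorded cut, or a singleton if none was recorded. The failure probability is at most $1/n$.

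Each run makes $O(\log n+t)$ calls to Lemma 5.5. In a voting round, $\kappa\ge\phi/2$ because $g(r)\ge1/\Lambda(r)\ge1$. We abandon a run if a voting round has $\kappa>\max_vc(\{v\})$, which cannot happen with correct guesses. So all values of $\kappa$ are polynomially bounded. The sets recorded in one round are disjoint, and their ratios take $O(m)$ time to evaluate. Since $t=O(r/\varepsilon^2)$, the time bound follows. ∎

*Proof of Corollary 5.2.* Let $S$ attain $\psi_\theta$, with $|S|\le n/2$. If $1\le|A|\le|S|$, then
$$c(A)\ge c(S)\Big(\frac{h(|A|)}{h(|S|)}\Big)^\theta\ge c(S)\Big(\frac{|A|}{|S|}\Big)^\theta.$$
So $S$ is $g$-dominant for the summable function $g(r)=r^{1-\theta}$. ∎

*Proof of Corollary 5.3.* Let $S$ attain $\psi_1$, with $|S|\le n/2$. Then $\psi_1\ge c(S)/|S|$ and $g(n/|A|)\ge g(|S|/|A|)$. So (4) makes $S$ a $g$-dominant set. ∎

### C.5 Proof of Proposition 5.4

We reduce from minimum bisection, which is NP-hard (Garey et al., 1976). Let $G_0$ be a simple graph with an even number $N$ of vertices and minimum bisection $b<N^2$. Put
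$$q=\lceil4N^{1/\theta}\rceil,\qquad n=2q+N,\qquad W=\lceil n^2N/\theta\rceil.$$
Add two stars on $q$ vertices each, with edges of capacity $2Wn$. Join each vertex of $G_0$ to both centers by edges of capacity $W$.

Let $\vartheta\in\{\theta,1\}$. Placing one star on each side of a minimum bisection gives ratio
$$\frac{NW+b}{(n/4)^\vartheta}<2W.$$
A cut through a star edge has ratio at least $2W$. So does a cut with one side $A\subseteq V(G_0)$, since then $c(A)\ge2W|A|$.

Every other cut separates the two stars. If it does not bisect $G_0$, its ratio is at least
$$\frac{NW}{(n/4)^\vartheta}\Big(1-\frac4{n^2}\Big)^{-\vartheta}\ge\frac{NW+4N^2}{(n/4)^\vartheta}.$$
Thus $\psi_\vartheta=(NW+b)/(n/4)^\vartheta$, and any cut within a factor $1+1/(2NW)$ of the optimum yields a minimum bisection.

Finally, $\psi_\theta=\psi_1(n/4)^{1-\theta}$. For $1\le|A|\le n/2$ this gives
$$c(A)\ge\psi_\theta\Big(\frac{|A|}2\Big)^\theta\ge\frac{\psi_1}4\,|A|\Big(\frac n{|A|}\Big)^{1-\theta},$$
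which is the required dimension condition. ∎

## D Proofs from Section 6

*Proof of Theorem 6.1.* Write $\psi=\psi_{1/2}$ and $\mathcal R=\mathcal R(w)$. A vector $f\perp\mathbf 1$ is the integral of the centered indicators of its level sets. By the coarea formula and Cauchy–Schwarz,
$$\|f\|\le\int\sqrt{h(|\{f>\tau\}|)}\,d\tau\le\frac1\psi\sum_ec_e|b_e^Tf|\le\frac{\sqrt{\mathcal R\,f^TLf}}\psi.$$
Hence $\lambda_2\ge\psi^2/\mathcal R$, which settles the case $i<10$.

For $i\ge10$, let the coordinates of $\Phi:V\to\mathbb R^i$ be orthonormal eigenvectors for $\lambda_2,\dots,\lambda_{i+1}$. We apply Lemma A.1 with $\theta=1/2$ and
$$\operatorname{dist}(u,v)=\|\Phi(u)-\Phi(v)\|,\qquad X=\{v:\|\Phi(v)\|^2\ge5/n\},$$
$$R_v=\tfrac12\|\Phi(v)\|,\qquad\omega_v=R_v^2.$$

The function $u\mapsto\langle\Phi(u),\Phi(v)\rangle/\|\Phi(v)\|$ has norm one and exceeds $R_v$ on $N(v,R_v)$. So $|N(v,R_v)|\le R_v^{-2}$, which gives conditions 1 and 2. Condition 3 holds because $\|\Phi(u)\|\le\frac32\|\Phi(v)\|$ on this ball.

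Since $\sum_v\|\Phi(v)\|^2=i$, we have $\sum_{v\in X}\omega_v\ge(i-5)/4\ge i/8$. By Cauchy–Schwarz, $\operatorname{Vol}\le\sqrt{\mathcal R\,i\,\lambda_{i+1}}$. The lemma, with $D=16$, yields
$$\frac i8\le\frac{2560\sqrt{\mathcal R\,i\,\lambda_{i+1}}}\psi,$$
and the theorem follows. ∎

*Proof of Theorem 6.2.* The upper bound follows by inserting Theorem 6.1 into the formula for $\mathcal E_k$.

For the lower bound, let $S$ attain $\psi_{1/2}$ and let $\delta>0$. Set $w_e=c_e(c(S)+\delta)$ on the cut edges, and make the other weights large enough that $\mathcal R(w)\le1$. Testing on the centered indicator of $S$ gives
$$\lambda_2\le\frac{c(S)(c(S)+\delta)}{h(|S|)}.$$
The right side tends to $\psi_{1/2}^2$ as $\delta\to0$, and $\mathcal M_k\ge1/\lambda_2$.

On the square grid, set every weight equal to $m\le2n$, so that $\mathcal R(w)=1$. By (3), $\lambda_{i+1}\le4\pi^2i$ and $\psi_{1/2}\ge1$. Therefore
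$$\psi_{1/2}^2\,\mathcal M_k\ge\frac1{4\pi^2}\Big(\sum_{i=1}^{n-1}i^{-(k-1)}\Big)^{1/(k-1)}.\qquad∎$$
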